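# A Short Proof of the Optimality of Backward Selection for Kernel-Based Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lei, Chang and Lin (2026) introduced a backward selection principle for stopping kernel-based gradient descent and stated optimal error bounds for it in three norms. This paper gives a short proof of these bounds. The only result quoted is Bernstein's inequality in Hilbert space. The empirical and population operators are compared at one deterministic index, and all regularity exponents are treated together. The rule and its explicit threshold constant are unchanged, and the logarithmic factors improve. Two examples show that the printed theorem must exclude unstable step sizes and, under its default stopping value, degenerate targets such as zero. Changing the default value to 1 removes the second exception.

## 1 Introduction

The number of iterations is the regularization parameter of kernel-based gradient descent (KGD). Its best value depends on the regularity of the target and the spectrum of the kernel (Yao et al., 2007), so it has to be selected from the data. Liu et al. (2026) proposed the backward selection principle (BSP), which returns the last iteration whose increment exceeds a threshold built from the empirical effective dimension. Their main result, Theorem 6, states that BSP attains optimal rates in the population, empirical and kernel norms simultaneously.

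Their proof compares the empirical and population integral operators at every admissible iteration. It bounds the bias and the increments in two ranges of regularity, and locates the selected iteration through semi-adaptive stopping rules. The aim of this paper is to replace that argument by three observations.

1. The noise can be bounded at all iterations at once, conditionally on the inputs and directly by the empirical effective dimension.
2. The population operator is then needed at a single index. There, the required comparisons follow from scalar inequalities.
3. The squared distance between two iterates is at most a constant times the sum of the squared increments between them.

The resulting proof gives the rates of Theorem 6, with smaller logarithmic factors for kernels of finite rank or exponential decay. The printed statement needs two corrections, which are described after Theorem 4 below.

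Section 2 recalls BSP and discusses related work. Section 3 states the three observations and the theorem. Section 4 gives the counterexamples behind the corrections. The proofs are in the appendices.

## 2 KGD with backward selection

### 2.1 The backward selection principle

Let $K$ be a Mercer kernel on a compact space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Given a sample $D=\{(x_i,y_i)\}_{i=1}^n$ with $n\ge2$ and a step size $\beta>0$, KGD is the iteration
$$
f_0=0,\qquad f_{t+1}=f_t-\frac\beta n\sum_{i=1}^n(f_t(x_i)-y_i)K_{x_i}.
$$
Put $\Delta_t=f_{t+1}-f_t$ and $\|f\|_D^2=n^{-1}\sum_if(x_i)^2$. Fix $\delta\in(0,1)$ and write $\ell=\log(16/\delta)>2$. With $\mathbb K$ the kernel matrix, define
$$
N_t=\operatorname{Tr}[(nt^{-1}I+\mathbb K)^{-1}\mathbb K],\qquad \bar N_t=\max\{N_t,1\},
$$
$$
W_t=\frac{\sqrt t}{n}+\Big(1+\sqrt{\tfrac tn}\Big)\sqrt{\frac{\bar N_t}{n}},\qquad
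U_t=\frac tn\log\Big(1+8\bar N_t\sqrt{\tfrac tn}\,\log\frac{64}{\delta}\Big).
$$
Let $T$ be the largest integer $t\in[1,n]$ with $C_1^*(U_t+\sqrt{U_t})\le1/2$, where $C_1^*=\max\{(\kappa^2+1)/3,\,2\sqrt{\kappa^2+1}\}$. Set $T=1$ if there is none.

**Definition (BSP; Liu et al., 2026).** Given $\tilde C>0$, call $t$ *active* if $R_t\ge\theta_t$, where
$$
R_t=t\|\Delta_t\|_D+\sqrt t\,\|\Delta_t\|_K,\qquad \theta_t=\tilde C\ell^2W_t.
$$
Let $\hat t$ be the largest active integer in $[1,T]$. If none is active, $\hat t$ takes a default value.

The default value in Liu et al. (2026) is $T$. We treat both this choice and the default value $1$. The only property of $W_t$ that we need is
$$
\sqrt{\bar N_t/n}\le W_t\le3\sqrt{\bar N_t/n},\qquad 1\le t\le n. \tag{1}
$$

### 2.2 Related works

- **Rules based on successive estimates.** Chang and Lin (2020) used the increments of KGD and the empirical effective dimension for stopping. Lin (2024) studied a backward rule for kernel ridge regression. We keep one feature of the proofs of Lin (2024) and Liu et al. (2026): the split according to whether the selected index lies before or after a reference index. Wang et al. (2026) study a similar rule for random features. They use the default value $1$ and pay a logarithmic factor by dividing $\delta$ over the grid.

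- **Lepskii principle.** The norm $(\|f\|_D^2+\lambda\|f\|_K^2)^{1/2}$, and its use at one reference parameter to control several errors, come from Blanchard et al. (2019). Their bounds contain a factor $\log\log n$.

- **Discrepancy principle.** Celisse and Wahl (2021) condition on the inputs, apply concentration of quadratic forms, and change norms afterwards. We follow this order. Nguyen and Mücke (2026) obtain optimal rates for a different, multi-scale rule under sub-Gaussian noise. Their threshold replaces the effective dimension by its maximum with $\log\log n$.

- **Tools.** Grouping indices by the size of $N_t$ is the usual peeling device, and uniform bounds in terms of degrees of freedom are familiar for ordered smoothers (Kneip, 1994). The weighted Hilbert–Schmidt deviation used below appears in Lin et al. (2017). Comparing functions of two operators through their two eigenbases is classical (see Kittaneh, 1985). The log-determinant is, up to scaling, the information gain of Srinivas et al. (2010). Inequality (7) is a variant of the usual descent estimate for gradient methods.

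## 3 Theoretical behaviors

### 3.1 Noise and design analysis of KGD

The sample is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and let $L_Kf=\int f(x)K_x\,d\rho_X$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. The assumptions are those of Liu et al. (2026).

**Assumption 1 (noise).** There are $M,\gamma>0$ such that $\varepsilon=y-f_\rho(x)$ satisfies
$$
\mathbb E\big[e^{|\varepsilon|/M}-|\varepsilon|/M-1\mid x\big]\le\frac{\gamma^2}{2M^2}\qquad\text{for all }x.
$$

Expanding the exponential gives
$$
\mathbb E[|\varepsilon|^p\mid x]\le\tfrac12p!\,\gamma^2M^{p-2},\qquad p=2,3,\dots \tag{2}
$$

**Assumption 2 (regularity).** $f_\rho=L_K^rh_\rho$ for some $r\ge1/2$ and $h_\rho\in L^2_{\rho_X}$.

**Assumption 3 (capacity).** One of the three conditions in Table 1 holds. The table also defines a function $\Gamma$ and a rate $\omega_n$.

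| Condition | $\Gamma(t)$ | $\omega_n$ | Rate in Liu et al. (2026) |
|---|---|---|---|
| $\sigma_j=0$ for $j>L$, where $L\ge1$ | $L\log(et)$ | $\sqrt{L\log n}/\sqrt n$ | $\sqrt L\,\log n/\sqrt n$ |
| $\sigma_j\le c_0j^{-1/s}$, where $0<s\le1$ | $t^s$ | $n^{-r/(2r+s)}$ | $n^{-r/(2r+s)}$ |
| $\sigma_j\le c_1e^{-c_2j^2}$, where $c_2>0$ | $\log^{3/2}(et)$ | $(\log n)^{3/4}/\sqrt n$ | $\log n/\sqrt n$ |

*Table 1: Capacity conditions and rates.*

Throughout, $\lesssim$ and $O(\cdot)$ hide constants that do not depend on $n$, $\delta$, the sample or any iteration index. On $\mathcal H_K$, put
$$
A=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\quad B=L_K,\quad A_t=A+t^{-1}I,\quad B_t=B+t^{-1}I,\quad \xi=\frac1n\sum_i\varepsilon_iK_{x_i},
$$
where $(f\otimes g)h=\langle g,h\rangle_Kf$ and $\varepsilon_i=y_i-f_\rho(x_i)$. Both $A$ and $B$ are positive with trace at most $\kappa^2$. Moreover,
$$
N_t=\operatorname{Tr}[A_t^{-1}A],\qquad \|f\|_\rho=\|B^{1/2}f\|_K,\qquad \|A_t^{1/2}f\|_K^2=\|f\|_D^2+t^{-1}\|f\|_K^2.
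$$

The first proposition controls the noise along the whole path, at no cost for the number of iterations.

**Proposition 1.** *Under Assumption 1, with probability at least $1-e^{-\ell}$,*
$$
\|A_t^{-1/2}\xi\|_K\le8(\kappa M+\gamma)\,\ell\sqrt{\bar N_t/n}\qquad\text{for all }1\le t\le n. \tag{3}
$$

The second contains everything we need about the random inputs.

**Proposition 2.** *Under Assumptions 2 and 3 there is a constant $a\ge1$ with the following property. If an integer $m\ge1$ satisfies*
$$
a\,\ell^4m^{2r}\Gamma(m)\le n, \tag{4}
$$
*then $m\le T$, and with probability at least $1-2e^{-\ell}$,*
$$
\|B_m^{1/2}A_m^{-1/2}\|\lesssim1,\qquad \|A_m^{1/2-r}f_\rho\|_K\lesssim1,\qquad \|A-B\|\lesssim m^{-r}, \tag{5}
$$
$$
\theta_m^2+\sum_{t=1}^m\frac{\theta_t^2}{t}\lesssim m^{-2r}. \tag{6}
$$

### 3.2 Increments of KGD

The third proposition is deterministic.

**Proposition 3.** *Let $0<\beta<2\kappa^{-2}$. For all integers $1\le t<m$,*
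$$
\|A_m^{1/2}(f_m-f_t)\|_K^2\le\Big(1+\frac2\beta\Big)\sum_{k=t}^{m-1}\|\Delta_k\|_K^2, \tag{7}
$$
$$
\|\Delta_t\|_K\lesssim\|\Delta_{t+1}\|_K+\|A-B\|\,\|\Delta_0\|_K. \tag{8}
$$

Inequality (8) is needed because BSP bounds the increments after $\hat t$, but not the increment at $\hat t$.

### 3.3 Optimal generalization error bounds for KGD with BSP

**Theorem 4.** *Let Assumptions 1–3 hold, let $0<\beta<2\kappa^{-2}$, and let $\tilde C\ge32\sqrt2(1+\beta)(\kappa M+\gamma)$. Suppose that either*

*(a) the default value is $T$, and $f_\rho\ne\beta L_Kf_\rho$ in $L^2_{\rho_X}$; or*

*(b) the default value is $1$.*

*Then, with probability at least $1-\delta$,*
$$
\max\{\|f_{\hat t}-f_\rho\|_\rho,\ \|f_{\hat t}-f_\rho\|_D\}\le C\,\omega_n\log^4\frac{16}\delta,
$$
$$
\|f_{\hat t}-f_\rho\|_K\le C\,\omega_n^{1-1/(2r)}\log^4\frac{16}\delta,
$$
*where $C$ does not depend on $n$ or $\delta$.*

By Table 1, these bounds imply those of Theorem 6 of Liu et al. (2026). The hypotheses differ in two places, and Section 4 shows that the printed statement is false in both.

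- **Step size.** The printed condition is $\beta\le\kappa^{-1}$. For $\kappa<2$ our condition contains it. For $\kappa\ge2$ the printed condition admits steps with $\beta\kappa^2\ge2$, and the theorem can fail for each such step.
- **Default value.** The condition on $f_\rho$ in (a) is absent from the printed statement. When $\beta\kappa^2<1$ it says only that $f_\rho\ne0$. In general it excludes a subspace of dimension at most one, since $\beta\operatorname{Tr}L_K<2$.

Table 2 compares the two proofs.

| | Liu et al. (2026) | This paper |
|---|---|---|
| Quoted concentration results | Four | One |
| Quoted operator inequalities | Cordes; Lipschitz bound for powers | None |
| Indices at which $A$ and $B$ are compared | Every $t\le T$ | One |
| Auxiliary indices | $t_0$, $t^*$, $t^{**}$ | $m$ |
| Bias and increment estimates | Separate for $r\le1$ and $r>1$ | One argument |

*Table 2: Ingredients of the two proofs.*

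The propositions also settle three points that the original argument passes over. That argument applies fixed-index probability bounds at the random index $\hat t$. It bounds $\Delta_{\hat t}$ by a multiple of the threshold although $\hat t$ is active. Under exponential decay, its sum of increments gives a factor $(\log n)^{5/4}$ rather than the stated $\log n$. These points are handled by (3), (8) and (7), respectively.

## 4 Further discussion

Two examples explain the corrections.

**Example 1 (step size).** Take the constant kernel $K\equiv\kappa^2$ and $y\equiv1$. All three assumptions hold, and $f_t-f_\rho=-(1-\beta\kappa^2)^t$. If $\beta\kappa^2\ge2$, then $\|f_t-f_\rho\|_\rho\ge1$ for every $t$. This includes $\beta=\kappa^{-1}$ with $\kappa\ge2$.

**Example 2 (default value).** Let $\mathcal X=\{0\}\cup\{1/j:j\ge1\}$ and $\rho_X(\{1/j\})=2^{-j}$. Put $K(1/j,1/j)=2^{-j}$ and $K=0$ elsewhere, so that $\sigma_j=4^{-j}$. Let $y$ be a symmetric random sign independent of $x$. Then $f_\rho=0$, and the assumptions hold with $r=2$ and $s=1$. For $\beta=1$ and $\delta=1/2$, the printed theorem claims that $\|f_{\hat t}\|_K\lesssim n^{-3/10}$ with probability at least $1/2$.

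On the event (3), which has probability at least $31/32$, formulas (A1) and (A4) below give $R_t\le\theta_t/4$ for all $t\le n$. No index is active, so $\hat t=T$. Also $T\gtrsim n/\log n$, because $\bar N_t\le n$.

Take $n=16^j$. Let $n_j$ be the number of inputs equal to $1/j$, and let $\bar y_j$ be the mean of their outputs. Then
$$
f_T(1/j)=\big[1-(1-2^{-j}n_j/n)^T\big]\bar y_j.
$$
As $j\to\infty$, both $n_j/8^j$ and the bracket tend to $1$ in probability. Now $n^{1/4}\|f_T\|_K\ge8^{j/2}|f_T(1/j)|$, and the right side converges in law to the modulus of a standard normal variable. Hence $n^{3/10}\|f_T\|_K\to\infty$ in probability. The claimed bound therefore holds with probability at most $1/32+o(1)$.

As in the original statement, $C$ may depend on $K$ and $\rho$. Under (a), our constant deteriorates as $(I-\beta L_K)L_Kf_\rho$ approaches zero. Under (b) this dependence disappears, which is a reason to prefer the default value $1$.

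## Appendix A: Operator representations and basic estimates

We use the following result of Pinelis and Sakhanenko (1986); see also Yurinsky (1995, Theorem 3.3.4).

**Bernstein's inequality.** *Let $\zeta_1,\dots,\zeta_n$ be independent centered random elements of a separable Hilbert space, with $\sum_i\mathbb E\|\zeta_i\|^p\le\frac12p!\,b^2H^{p-2}$ for all integers $p\ge2$. Then, for $z>0$,*
$$
\mathbb P\Big(\Big\|\sum_i\zeta_i\Big\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2(b^2+Hz)}\Big).
$$

In particular, for $u\ge1$ the norm exceeds $2u(b+H)$ with probability at most $2e^{-u}$.

Let $0<\beta<2\kappa^{-2}$, $Q=I-\beta A$ and $G_t=\beta\sum_{k=0}^{t-1}Q^k$. The iteration reads $f_{t+1}=Qf_t+\beta(Af_\rho+\xi)$, so
$$
f_t-f_\rho=-Q^tf_\rho+G_t\xi,\qquad \Delta_t=\beta Q^t(Af_\rho+\xi). \tag{A1}
$$
The spectrum of $Q$ lies in $(-1,1]$ and $AG_t=I-Q^t$. Hence
$$
\|G_t\|\le\beta t,\qquad \|AG_t\|\le2. \tag{A2}
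$$
For $u\in[0,\kappa^2]$ we have $|1-\beta u|\le1-\beta'u\le e^{-\beta'u}$, where $\beta'=\min\{\beta,\,2\kappa^{-2}-\beta\}>0$. If $m\le t$, then also $u+1/m\le(1+tu)/m$. Thus, for fixed $p,q\ge0$,
$$
\|A_m^pA_t^qQ^t\|\le m^{-p}t^{-q}\sup_{z\ge0}(1+z)^{p+q}e^{-\beta'z}\lesssim m^{-p}t^{-q},\qquad m\le t. \tag{A3}
$$
One estimate needs an explicit constant. The quantity $\beta tu|1-\beta u|^t$ is at most $1$ if $\beta u\le1$. Otherwise it is at most $2t(\beta\kappa^2-1)^t$, which tends to zero. Therefore
$$
\beta t\|A_tQ^t\|\le1+\beta\qquad\text{for }t\ge t_1, \tag{A4}
$$
where $t_1$ depends only on $\beta\kappa^2$, and $t_1=1$ if $\beta\kappa^2\le1$.

**Lemma A.1.** *Under Assumption 3, $\log(et)+\sum_j\log(1+t\sigma_j)\lesssim\Gamma(t)$ for $t\ge1$.*

*Proof.* Clearly $\log(et)\lesssim\Gamma(t)$. For finite rank the sum is at most $L\log(1+t\kappa^2)$. For $s=1$ it is at most $t\kappa^2$. For $s<1$ it is at most $\int_0^\infty\log(1+c_0tx^{-1/s})\,dx\lesssim t^s$. For exponential decay, let $J=\lceil(\log(et)/c_2)^{1/2}\rceil$. The first $J$ terms contribute at most $J\log(1+t\kappa^2)$, and the others at most $c_1\sum_{k\ge1}e^{-c_2k^2}$. ∎

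The next lemma is used only when $n\lesssim\ell^4$.

**Lemma A.2.** *Under Assumptions 1 and 2, with probability at least $1-e^{-\ell}$, we have $\max_{t\le n}\|f_t-f_\rho\|_K\lesssim\sqrt n+\ell$.*

*Proof.* Let $S=(\sum_i\varepsilon_i^2)^{1/2}$. By Cauchy–Schwarz, $\langle g,\xi\rangle_K\le n^{-1/2}S\|A^{1/2}g\|_K$ for all $g\in\mathcal H_K$. So (A2) gives $\|G_t\xi\|_K\le n^{-1/2}S\|A^{1/2}G_t\|\le\sqrt{2\beta}\,S$. By (A1), it remains to bound $S$.

Put $\eta_i=\min\{|\varepsilon_i|,\varepsilon_i^2/\sqrt n\}$. If $S\ge\sqrt n$, then $S=\sum_i\varepsilon_i^2/S\le\sum_i\eta_i$. Since $\eta_i^p\le|\varepsilon_i|^{p+1}/\sqrt n$ for $p\ge1$, inequality (2) gives $\mathbb Ee^{\eta_i/(2M)}\le1+3\gamma^2/(2M\sqrt n)$. By Markov's inequality, $\sum_i\eta_i\le3\gamma^2\sqrt n+2M\ell$ with probability at least $1-e^{-\ell}$. ∎

## Appendix B: Proofs of the propositions

**Proof of Proposition 1.** Condition on the inputs and put $\tau=\kappa M+\gamma$. Write
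$$
Z_t=\sqrt n\,\|A_t^{-1/2}\xi\|_K=\Big\|\sum_i\varepsilon_iv_i\Big\|_K,\qquad v_i=n^{-1/2}A_t^{-1/2}K_{x_i}.
$$
For $t\le n$ we have $\|v_i\|_K\le\kappa$. Since $\sum_iv_i\otimes v_i=A_t^{-1}A$ has norm at most $1$,
$$
\sum_{i,k}\langle v_i,v_k\rangle_K^2\le\sum_i\|v_i\|_K^2=N_t.
$$

Suppose $N_t\le4^j$. We bound $\pi=\mathbb P(Z_t>4\ell\tau2^j)$ in two ways. First, by (2), Bernstein's inequality applies with $b=\gamma2^j$, $H=\kappa M$ and $u=2\ell$. It gives $\pi\le2e^{-2\ell}$. Second, the products $\varepsilon_i\varepsilon_k$ with $i\le k$ are pairwise uncorrelated, so (2) gives
$$
\mathbb EZ_t^2\le\tau^24^j,\qquad \operatorname{Var}(Z_t^2)\le(12\gamma^2M^2\kappa^2+2\gamma^4)N_t\le2\tau^44^j.
$$
Chebyshev's inequality then gives $\pi\le4^{-j}/2$. The geometric mean of the two bounds is $e^{-\ell}2^{-j}$, so $\pi\le e^{-\ell}2^{-j}$.

For each $j\ge1$, apply this to the largest $t\le n$ with $N_t\le4^j$, if there is one. The failure probabilities sum to at most $e^{-\ell}$. Since $Z_t$ is nondecreasing in $t$, outside the exceptional event we have $Z_t\le4\ell\tau2^j$ whenever $t\le n$ and $N_t\le4^j$. Choosing $j$ with $4^{j-1}\le\bar N_t<4^j$ proves (3). ∎

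**Proof of Proposition 2.** The hidden constants in this proof do not depend on $a$. Condition (4) implies $m\le n$. Since $\bar N_m\le(1+\kappa^2)m$, it also gives $U_m\lesssim\ell m\log(em)/n\lesssim1/a$. Hence $m\le T$ when $a$ is large.

*Concentration.* Put $\phi_x=B_m^{-1/2}K_x$. Then $\|\phi_x\|_K\le\kappa\sqrt m$. By Lemma A.1 and the inequality $z/(1+z)\le\log(1+z)$,
$$
\mathbb E\|\phi_x\|_K^2=\sum_j\frac{m\sigma_j}{1+m\sigma_j}\lesssim\Gamma(m).
$$
Regard $(K_x\otimes\phi_x,\ m^{-1/2}\|\phi_x\|_K^2)$ as an element of the direct sum of the Hilbert–Schmidt operators and $\mathbb R$. Its norm is at most $\sqrt2\kappa\|\phi_x\|_K$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$, its sample mean differs from its expectation by
$$
O\Big(\ell\sqrt{\Gamma(m)/n}+\ell\sqrt m/n\Big)=O(a^{-1/2}m^{-r}).
$$
Fix $a$ large enough that this is at most $m^{-r}$. Then
$$
\|(A-B)B_m^{-1/2}\|_{HS}\le m^{-r},\qquad \operatorname{Tr}[(A-B)B_m^{-1}]\le m^{1/2-r}\le1.
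$$

Choose orthonormal bases of $\mathcal H_K$ with $A_m\psi_i=\alpha_i\psi_i$ and $B_m\varphi_j=\lambda_j\varphi_j$. Put $p_{ij}=\langle\psi_i,\varphi_j\rangle_K^2$. Every row and column of $(p_{ij})$ sums to $1$, and the last two bounds read
$$
\sum_{i,j}p_{ij}\frac{(\alpha_i-\lambda_j)^2}{\lambda_j}\le m^{-2r},\qquad \sum_{i,j}p_{ij}\frac{\alpha_i-\lambda_j}{\lambda_j}\le1. \tag{B1}
$$
The second series converges absolutely because $A$ and $B$ have finite trace.

*Proof of (5).* Fix $\nu\ge0$. For $\alpha,\lambda\in[1/m,\kappa^2+1]$, the mean value theorem for $z\mapsto z^{2\nu}$ gives
$$
|\alpha^\nu-\lambda^\nu|\lesssim m^{(1/2-\nu)_+}|\sqrt\alpha-\sqrt\lambda|\le m^{(1/2-\nu)_+}\frac{|\alpha-\lambda|}{\sqrt\lambda}.
$$
Since $\|A_m^\nu-B_m^\nu\|_{HS}^2=\sum_{i,j}p_{ij}(\alpha_i^\nu-\lambda_j^\nu)^2$, it follows from (B1) that
$$
\|A_m^\nu-B_m^\nu\|\lesssim m^{(1/2-\nu)_+-r}.
$$
Taking $\nu=1$ gives the third bound in (5). For $\nu\in\{1/2,\,r-1/2\}$ the right side is at most $m^{-\nu}$, so
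$$
\|A_m^{-\nu}B_m^\nu\|\le1+m^\nu\|A_m^\nu-B_m^\nu\|\lesssim1.
$$
The case $\nu=1/2$ gives the first bound after taking adjoints. The case $\nu=r-1/2$ gives the second, because $f_\rho=B^\nu h$ with $h=L_K^{1/2}h_\rho\in\mathcal H_K$, and $\|B_m^{-\nu}B^\nu\|\le1$.

*Proof of (6).* Let $\mu_i=\alpha_i-1/m$ be the eigenvalues of $A$, and put $\Lambda=\sum_i\log(1+m\mu_i)$. By (B1) and $\log z\le z-1$,
$$
\Lambda-\sum_j\log(1+m\sigma_j)=\sum_{i,j}p_{ij}\log\frac{\alpha_i}{\lambda_j}\le1.
$$
Thus $\Lambda\lesssim\Gamma(m)$ by Lemma A.1. Moreover $N_m\le\Lambda$, and comparison with an integral gives
$$
\sum_{t=1}^m\frac{N_t}{t}=\sum_i\sum_{t=1}^m\frac{\mu_i}{1+t\mu_i}\le\Lambda.
$$
By (1) and (4), the left side of (6) is $\lesssim\ell^4(\Lambda+\log(em))/n\lesssim\ell^4\Gamma(m)/n\le m^{-2r}$. ∎

**Proof of Proposition 3.** Let $j=m-t$. By (A1), $\Delta_{t+k}=Q^k\Delta_t$. For $z\in(-1,1]$, summing geometric series gives
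$$
(1-z)\Big(\sum_{k=0}^{j-1}z^k\Big)^2=\frac{(1+z)(1-z^j)}{1+z^j}\sum_{k=0}^{j-1}z^{2k}\le2\sum_{k=0}^{j-1}z^{2k}.
$$
Indeed, the fraction is at most $1+z$ if $z\ge0$, and at most $1-z^j$ if $z<0$. Apply this to $Q$ and take the quadratic form at $\Delta_t$. Since $I-Q=\beta A$, we obtain
$$
\beta\|f_m-f_t\|_D^2\le2\sum_{k=t}^{m-1}\|\Delta_k\|_K^2.
$$
Cauchy–Schwarz gives $m^{-1}\|f_m-f_t\|_K^2\le\sum_{k=t}^{m-1}\|\Delta_k\|_K^2$, and (7) follows.

Since $B$ is compact, there is $c>0$ such that $I-\beta B$ has no nonzero spectrum in $(-2c,2c)$. Every eigenvalue $z$ of $Q$ lies within $\beta\|A-B\|$ of that spectrum. Hence $|z|\ge c$ or $|z|\le\beta\|A-B\|$. In both cases
$$
|z|^t\le c^{-1}|z|^{t+1}+\beta\|A-B\|\qquad\text{for }t\ge1.
$$
As $\Delta_t=Q^t\Delta_0$, this proves (8). ∎

## Appendix C: Proof of Theorem 4

Let $m$ be the largest positive integer satisfying (4), or $m=0$ if there is none. Let $m_0\ge\max\{2,t_1\}$ be a constant, to be fixed in Step 1.

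If $m<m_0$, then $m_0$ violates (4), so $n\lesssim\ell^4$. By Lemma A.2, with probability at least $1-\delta$ all three errors are $O(\sqrt n+\ell)=O(\ell^4n^{-1/2})$. This suffices, since $\omega_n$ and $\omega_n^{1-1/(2r)}$ are both at least $n^{-1/2}$.

Now let $m\ge m_0$. We work on the event where (3), (5) and (6) hold, which has probability at least $1-3e^{-\ell}\ge1-\delta$. We shall prove
$$
\|A_m^{1/2}(f_{\hat t}-f_\rho)\|_K\lesssim m^{-r}. \tag{C1}
$$

**Step 1: $\hat t$ is active or equals $1$.** By (1), (3) and (6), we have $\|\xi\|_K\lesssim\theta_1\lesssim m^{-r}$. Together with (A1) and (5), this gives
$$
\|\Delta_0\|_K\lesssim1,\qquad \|\Delta_1-\beta B(I-\beta B)f_\rho\|_K\lesssim m^{-r},
$$
with constants independent of $m_0$. Under (a), the vector $B(I-\beta B)f_\rho$ is nonzero, because $Bg=0$ forces $\|g\|_\rho=0$. We can therefore fix $m_0$ so large that $R_1\ge\|\Delta_1\|_K\ge\theta_1$, and the default value is not used. Under (b), the claim holds by definition.

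**Step 2: two estimates for $m\le t\le n$.** By (5), $f_\rho=A_m^{r-1/2}w$ with $\|w\|_K\lesssim1$. Using (A1)–(A3), (3) and $A_m\preceq(t/m)A_t$, we get
$$
\begin{aligned}
\|A_m^{1/2}(f_t-f_\rho)\|_K
&\le\|A_m^rQ^tw\|_K+\sqrt{t/m}\,\|A_tG_t\|\,\|A_t^{-1/2}\xi\|_K\\
&\lesssim m^{-r}+\sqrt{t/m}\;\theta_t.
\end{aligned} \tag{C2}
$$
Also $R_t\le\sqrt2\,t\|A_t^{1/2}\Delta_t\|_K$. So (A1), (A3), (A4) and (3) give
$$
\begin{aligned}
R_t&\le\sqrt2\beta t\|A_m^{r-1/2}A_t^{3/2}Q^tw\|_K+\sqrt2\beta t\|A_tQ^t\|\,\|A_t^{-1/2}\xi\|_K\\
&\le O\big(\sqrt{m/t}\;m^{-r}\big)+\theta_t/4.
\end{aligned} \tag{C3}
$$
The last term uses (1) and $8\sqrt2(1+\beta)(\kappa M+\gamma)\le\tilde C/4$.

**Step 3: the case $\hat t\ge m$.** Since $m\ge2$, the index $\hat t$ is active, so $\theta_{\hat t}\le R_{\hat t}$. Then (C3) gives $\sqrt{\hat t/m}\;\theta_{\hat t}\lesssim m^{-r}$, and (C2) gives (C1).

**Step 4: the case $\hat t<m$.** Since $m\le T$, no $k$ with $\hat t<k\le m$ is active. For these $k$ we have $\|\Delta_k\|_K^2\le\theta_k^2/k$. By (7), (8), (5) and (6),
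$$
\|A_m^{1/2}(f_m-f_{\hat t})\|_K^2\lesssim\sum_{k=\hat t+1}^m\frac{\theta_k^2}{k}+\|A-B\|^2\|\Delta_0\|_K^2\lesssim m^{-2r}.
$$
Inequality (C2) at $t=m$ and (6) give $\|A_m^{1/2}(f_m-f_\rho)\|_K\lesssim m^{-r}$. The triangle inequality now gives (C1).

**Step 5: the rates.** By (C1) and the first bound in (5),
$$
\|f_{\hat t}-f_\rho\|_\rho+\|f_{\hat t}-f_\rho\|_D\lesssim m^{-r},\qquad \|f_{\hat t}-f_\rho\|_K\lesssim m^{1/2-r}=(m^{-r})^{1-1/(2r)}.
$$
Since $m+1$ violates (4), we have $n\lesssim\ell^4m^{2r}\Gamma(m)$. For polynomial decay this gives $m^{-r}\lesssim(\ell^4/n)^{r/(2r+s)}$. In the other two cases it gives $m^{-r}\lesssim\ell^2\sqrt{\Gamma(n)/n}$, because $m\le n$. Thus $m^{-r}\lesssim\ell^2\omega_n$ in every case, and the theorem follows. ∎
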